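# A Direct Lyapunov Proof for Saddle Point Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained stability proof for the saddle point seeking feedback of Dürr, Zeng and Ebenbauer. It covers strictly convex $C^2$ programs with a non-empty compact set of saddle points, and linear programs with a unique saddle point. Adding a small multiple of the measured output to the known Lyapunov function yields a single estimate for the oscillating system. Practical uniform stability, boundedness and attractivity all follow from it. The last two hold from every bounded set of initial states with positive multipliers on which a relative entropy is bounded, in particular from every compact set of such states. We prove that this restriction is necessary. The published statement omits it and, read literally, holds exactly when zero is a Lagrange multiplier.

## 1. INTRODUCTION

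Extremum seeking optimizes a function from measurements of its values alone. Dürr et al. [2013a] applied it to the problem

$$\inf_x f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

where $f,g_i\in C^2(\mathbb R^n)$ are convex. Their feedback seeks the set $S_L\subseteq\mathbb R^n\times\mathbb R^m_+$ of saddle points of the Lagrangian

$$L(x,\lambda)=f(x)+\sum_{i=1}^m\lambda_ig_i(x). \tag{2}$$

Their Theorem 3 asserts semi-global practical uniform asymptotic stability when $L$ is strictly convex in $x$ and $S_L$ is non-empty and compact. Their Theorem 4 asserts the same for linear programs with a unique saddle point.

The published proof has three layers: a trajectory approximation theorem (Dürr et al. [2013b]), stability theorems for the averaged system (proved as in Dürr et al. [2011, 2012]), and a lemma that transfers stability between the two systems (after Moreau and Aeyels [2000]). More recent averaging results, such as those of Abdelgalil and Poveda [2024], start from a strict Lyapunov function for the averaged system. The function used by Dürr et al. is not strict. Cherukuri et al. [2018] construct a strict one, but for projected dynamics and a strongly convex objective.

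We replace the three layers by one Lyapunov estimate along the oscillating system. No trajectories are compared, and no invariance principle or converse Lyapunov theorem is needed. In the strictly convex case we use only calculus and the Karush–Kuhn–Tucker (KKT) conditions. For linear programs we also use strict complementarity.

Several ingredients are known. The basic Lyapunov function and its variant for linear programs are those of Dürr et al. [2013a]. Minimizing a relative entropy over a set of equilibria is a device from evolutionary game theory (Weibull [1995]). Removing oscillations by two integrations by parts is classical (Kurzweil and Jarník [1987], Dürr et al. [2013b]). Auxiliary functions go back to Matrosov [1962]; see Saoud [2025] for weighted sums applied to primal-dual flows. Cherukuri et al. [2018] differentiate the Lagrangian within an invariance argument. Our contribution is to use the measured output as the auxiliary function, directly for the oscillating system.

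**One part of the published statement is false as written.** Its definitions require a common bound and a common convergence time for initial multipliers arbitrarily close to zero. This is impossible unless zero is a Lagrange multiplier. We prove stability exactly as published, and boundedness and attractivity from precisely those bounded initial sets for which they hold together. Our theorems therefore contain the published ones in every case in which those are true.

Section 2 collects definitions and two lemmas. Section 3 proves the theorems, Section 4 shows that the restriction on initial states is necessary, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Notation

We write $g=(g_1,\dots,g_m)$, and $\mathbb R^m_+$ and $\mathbb R^m_{++}$ for the closed and the open positive orthant. The symbol $\nabla$ denotes the gradient in $x$, with components $\partial_k$. If $\phi$ is a function of the state, $\phi(t)$ is its value along the solution under consideration.

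### 2.2 Extremum Seeking

Given an output $J\in C^2(\mathbb R^n\times\mathbb R^m)$, the system of Dürr et al. [2013a] is

$$\dot e_k=y_k,\qquad y_k:=J(x,\lambda)-h_ke_k, \tag{3a}$$

$$\dot x_k=\sqrt{\omega_k}\,\big(c_ky_k\cos\omega_kt+\alpha_k\sin\omega_kt\big), \tag{3b}$$

$$\dot\lambda_i=\lambda_ig_i(x), \tag{3c}$$

for $k=1,\dots,n$ and $i=1,\dots,m$. We assume throughout:

**D1** $\omega_k=a_k\omega$ with pairwise distinct $a_k>0$, and $h_k,\alpha_k,c_k>0$.

The original assumption also asks that the $a_k$ be rational, which we do not need. The state is $z=(e,x,\lambda)$. By (3c), the set $\mathcal I=\mathbb R^n\times\mathbb R^n\times\mathbb R^m_{++}$ is invariant. The right-hand side of (3) is $C^1$ on the whole space, so a solution that remains bounded exists for all future times.

Let $\Gamma=\operatorname{diag}(\alpha_kc_k/2)$. For a function $\phi(x,\lambda)$, put

$$\mathcal D\phi=-\nabla\phi^\top\Gamma\nabla J+\sum_i\lambda_ig_i(x)\frac{\partial\phi}{\partial\lambda_i}. \tag{4}$$

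This is the derivative of $\phi$ along the averaged system $\dot x=-\Gamma\nabla J$, $\dot\lambda_i=\lambda_ig_i(x)$. The following lemma, proved in Appendix A, is all the averaging we need.

**Lemma 1.** Let $\phi\in C^2(\mathbb R^n\times\mathbb R^m)$ and let $\Omega\subset\mathbb R^{2n+m}$ be bounded. There is a constant $C$ such that, for all $\omega\ge1$, every solution of (3) that lies in $\Omega$ on an interval $[s,t]$ satisfies

$$\Big|\phi(t)-\phi(s)-\int_s^t\mathcal D\phi\,d\tau\Big|\le C\omega^{-1/2}(1+t-s).$$

For a compact set $\mathcal S$, let $\mathcal U_a=\{z\in\mathcal I:\operatorname{dist}(z,\mathcal S)<a\}$. In the definitions below, each implication must hold for all $\omega>\omega_0$ and all $t_0\in\mathbb R$, and includes existence of the solution on $[t_0,\infty)$.

**Definition 1.** $\mathcal S$ is *practically uniformly stable* if for each $\epsilon>0$ there are $\delta,\omega_0>0$ such that $z(t_0)\in\mathcal U_\delta$ implies $z(t)\in\mathcal U_\epsilon$ for $t\ge t_0$.

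**Definition 2.** The solutions are *practically uniformly bounded from* $K\subseteq\mathcal I$ if there are $\epsilon,\omega_0>0$ such that $z(t_0)\in K$ implies $z(t)\in\mathcal U_\epsilon$ for $t\ge t_0$.

**Definition 3.** $\mathcal S$ is *practically uniformly attractive from* $K\subseteq\mathcal I$ if for each $\epsilon>0$ there are $t_f,\omega_0>0$ such that $z(t_0)\in K$ implies $z(t)\in\mathcal U_\epsilon$ for $t\ge t_0+t_f$.

Dürr et al. [2013a] call $\mathcal S$ *semi-globally practically uniformly asymptotically stable with respect to* $\mathcal I$ if Definition 1 holds and Definitions 2 and 3 hold with $K=\mathcal U_\delta$ for every $\delta>0$.

### 2.3 Saddle Point Algorithms

A point of $\mathbb R^n\times\mathbb R^m_+$ belongs to $S_L$ if and only if it satisfies the KKT conditions

$$\nabla L(x,\lambda)=0,\qquad g(x)\le0,\qquad\lambda^\top g(x)=0. \tag{5}$$

In that case $x$ solves (1). Under the hypotheses of either theorem below, this $x$ is unique, so $S_L=\{x^*\}\times\Lambda$ with $\Lambda$ non-empty and compact. Put $L^*=f(x^*)$. Then $L=L^*$ on $S_L$, and $L(x,\mu)\ge L^*$ for all $x$ and all $\mu\in\Lambda$. The target set, denoted $E_{S_L}\times S_L$ by Dürr et al., is

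$$\mathcal S=\{e^*\}\times S_L,\qquad e_k^*=L^*/h_k.$$

For $\lambda\in\mathbb R^m_{++}$, with $0\log0=0$, define

$$d(\mu,\lambda)=\sum_i\Big(\lambda_i-\mu_i+\mu_i\log\frac{\mu_i}{\lambda_i}\Big),\qquad H(\lambda)=\min_{\mu\in\Lambda}d(\mu,\lambda),$$

$$Q=\tfrac12(x-x^*)^\top\Gamma^{-1}(x-x^*),\qquad V=Q+H.$$

Since $\Lambda$ is compact, $V$ is continuous on its domain $\mathbb R^n\times\mathbb R^m_{++}$.

**Lemma 2.**

(a) $V$ is nonnegative and has bounded sublevel sets. Along any sequence in its domain, $V\to0$ if and only if the distance to $S_L$ tends to zero.

(b) Every solution of (3) in $\mathcal I$ satisfies $H(t)-H(s)\le\int_s^t(L-L^*)\,d\tau$ for $s\le t$.

**Proof.** (a) For $\mu_i>0$, apply $\log u\le u-1$ with $u=\sqrt{\lambda_i/\mu_i}$. This gives
$$d(\mu,\lambda)\ge\sum_i\big(\sqrt{\lambda_i}-\sqrt{\mu_i}\big)^2.$$
As $\Lambda$ is compact, all claims except the "if" part follow. For that part, pass to a subsequence with $\lambda\to\mu\in\Lambda$ and note that $H(\lambda)\le d(\mu,\lambda)\to0$.

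(b) For fixed $\mu\in\Lambda$, (3c) gives

$$\frac{d}{dt}d(\mu,\lambda)=(\lambda-\mu)^\top g(x)=L(x,\lambda)-L(x,\mu)\le L(x,\lambda)-L^*. \tag{6}$$

Integrate, taking for $\mu$ a minimizer in the definition of $H(s)$. □

We call $K\subseteq\mathcal I$ **admissible** if $K$ is bounded and $H$ is bounded on $K$. Every compact subset of $\mathcal I$ is admissible. By Lemma 2(a), so is $\mathcal U_\delta$ for small $\delta$.

## 3. MAIN RESULTS

### 3.1 Main Idea

Take $J=L$ with $L$ strictly convex in $x$. On average $V$ does not increase, but its decrease can stall at points where $x=x^*$ and the multiplier is wrong. At those points the multipliers are at rest, so the averaged motion is gradient descent on $L$, and $L$ decreases strictly. Hence, for small $\eta>0$, the function $V+\eta L$ decreases at a definite average rate between any two positive levels of $V$. This rate absorbs the error in Lemma 1.

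### 3.2 Saddle Point Seeking for Convex Optimization Problems

**Theorem 1.** Consider (1) and (3) with $J=L$ and Assumption D1. Let $L(\cdot,\lambda)$ be strictly convex for each $\lambda\in\mathbb R^m_+$, and let $S_L$ be non-empty and compact. Then:

(i) $\mathcal S$ is practically uniformly stable.

(ii) From every admissible set $K$, the solutions are practically uniformly bounded and $\mathcal S$ is practically uniformly attractive.

**Proof.** *Step 1: where $V$ stalls, $J$ decreases.* Define the continuous functions $G=L^*-L-\mathcal DQ$ and $F=\mathcal DJ$ on $\mathbb R^n\times\mathbb R^m_+$. We claim that

$$G\ge0,\quad\text{and}\quad F<0\ \text{ at every zero of $G$ outside $S_L$.} \tag{7}$$

Since $\mathcal DQ=-(x-x^*)^\top\nabla L$ and $L(x^*,\lambda)=L^*+\lambda^\top g(x^*)$, we have

$$G=\big[L(x^*,\lambda)-L(x,\lambda)-(x^*-x)^\top\nabla L(x,\lambda)\big]+\big[-\lambda^\top g(x^*)\big].$$

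Both brackets are nonnegative, and the first is positive unless $x=x^*$. At a zero of $G$ we therefore have $x=x^*$ and $\lambda_ig_i(x)=0$ for all $i$. There (4) gives $F=-\nabla L^\top\Gamma\nabla L$, which is negative unless (5) holds. This proves (7).

*Step 2: the estimate.* Let $K$ be admissible and $r>0$. We find $\gamma,\omega_0>0$ and a bounded set $\Omega$ such that, for $\omega>\omega_0$, every solution with $z(t_0)\in K$ stays in $\Omega$ and satisfies

$$V(t)\le r+\max\{r,\;V(t_0)-\gamma(t-t_0)\},\qquad t\ge t_0. \tag{8}$$

Choose $R\ge r$ with $V\le R$ on $K$. Let $M>0$ bound $|J|$ on $\{V\le3R\}$ and all $|h_ke_k|$ on $K$. As long as $V\le3R$, equation (3a) preserves $|h_ke_k|\le M$, so the solution lies in the bounded set

$$\Omega=\{z\in\mathcal I: V\le3R,\ |h_ke_k|\le M\text{ for all }k\}.$$

The closure $A$ of $\{r\le V\le3R\}$ is compact and disjoint from $S_L$, by Lemma 2(a). By (7), $G$ is positive on the compact set $A\cap\{F\ge0\}$, so $G>\eta F$ there for all small $\eta>0$. On the rest of $A$ we have $G\ge0>\eta F$. We may thus fix $\eta\in(0,r/(4M)]$ and $\gamma>0$ with

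$$G-\eta F\ge2\gamma\quad\text{on }A.$$

Apply Lemma 1 to $\phi=Q+\eta J$ and $\Omega$, and choose $\omega_0\ge1$ with $C\omega_0^{-1/2}\le\min\{\gamma,r/2\}$. Add the inequality of Lemma 2(b). On any interval $[s,t]$ on which $z\in\Omega$ and $V\ge r$, we obtain

$$\big[V+\eta J\big]_s^t\le\int_s^t(\eta F-G)\,d\tau+\frac r2+\gamma(t-s)\le\frac r2-\gamma(t-s).$$

Since $|\eta J|\le r/4$ on $\Omega$, it follows that

$$V(t)\le V(s)+r-\gamma(t-s). \tag{9}$$

Now suppose that the solution exists and satisfies $V\le3R$ on $[t_0,t]$. If $V(t)\le r$, then (8) holds at $t$. Otherwise, let $s$ be the last time in $[t_0,t]$ at which $V=r$, or $s=t_0$ if there is none. Then (9) applies and gives (8) at $t$. But (8) implies $V(t)\le2R$. So $V$ never reaches $3R$, the solution stays in $\Omega$, and (8) holds for all $t\ge t_0$.

*Step 3: the filter states.* Put $w_k=h_ke_k-L^*$ and $\rho(r)=\sup\{|J-L^*|:V\le2r\}$. By Lemma 2(a), and since $J=L^*$ on $S_L$, we have $\rho(r)\to0$ as $r\to0$. Equation (3a) reads $\dot w_k=h_k(J-L^*-w_k)$. Hence, if $V\le2r$ on $[s,\infty)$,

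$$|w_k(t)|\le\exp(-h_k(t-s))\,|w_k(s)|+\rho(r),\qquad t\ge s. \tag{10}$$

Given $\epsilon>0$, fix $r$ so small that $z\in\mathcal U_\epsilon$ whenever $V\le2r$ and $|w_k|\le r+\rho(r)$ for all $k$.

For (i), choose $\delta$ such that $V\le r$ and all $|w_k|\le r$ on $\mathcal U_\delta$. Step 2 with $K=\mathcal U_\delta$ gives $V\le2r$ for $t\ge t_0$. Then (10) with $s=t_0$ gives $z(t)\in\mathcal U_\epsilon$.

For (ii), boundedness is part of Step 2. By (8), $V\le2r$ from the time $s=t_0+R/\gamma$ on. Since $|w_k(s)|\le M+|L^*|$, the first term in (10) is at most $r$ after a further time that is independent of $\omega$, $t_0$ and $z(t_0)\in K$. From then on $z(t)\in\mathcal U_\epsilon$. □

For linear programs, only Step 1 needs a new argument. We use the strict complementarity theorem of Goldman and Tucker [1956]: if (1) is a linear program with an optimal solution, then some saddle point satisfies $\lambda_i-g_i(x)>0$ for all $i$.

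**Theorem 2.** Let $f$ and the $g_i$ be affine, and let $S_L=\{(x^*,\lambda^*)\}$. Consider (3) with $J=L+\frac12\sum_i\lambda_ig_i^2$ and Assumption D1. Then (i) and (ii) of Theorem 1 hold.

**Proof.** Replace $Q$ by $Q-\lambda^\top g(x^*)$, also in $V$ and $G$. The added term is smooth, is nonnegative for $\lambda\ge0$ and vanishes on $S_L$, so Lemma 2 remains valid. Also $J=L^*$ on $S_L$. Steps 2 and 3 thus apply unchanged once (7) is verified.

We have $\nabla J=\nabla L+\sum_i\lambda_ig_i\nabla g_i$. Since $f$ and the $g_i$ are affine,

$$\mathcal DQ=-(x-x^*)^\top\nabla J-\sum_i\lambda_ig_i(x)g_i(x^*)=L(x^*,\lambda)-L(x,\lambda)-\sum_i\lambda_ig_i(x)^2.$$

Therefore
$$G=-\lambda^\top g(x^*)+\sum_i\lambda_ig_i(x)^2\ge0.$$
At a zero of $G$ we have $\lambda^\top g(x^*)=0$ and $\lambda_ig_i(x)=0$ for all $i$, so again $F=-\nabla L^\top\Gamma\nabla L$.

Suppose that $\nabla L=0$ at such a point. As $\nabla L$ does not depend on $x$, the pair $(x^*,\lambda)$ satisfies (5), so $\lambda=\lambda^*$. If $\lambda_i^*>0$, then $g_i(x)=g_i(x^*)=0$. If $\lambda_i^*=0$, then $g_i(x^*)<0$ by strict complementarity. Hence $(x^*+\theta(x-x^*),\lambda^*)$ satisfies (5) for small $\theta>0$, and uniqueness gives $x=x^*$. This proves (7). □

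## 4. EXAMPLE AND SHARPNESS

Let $n=m=1$, $f(x)=x^2$, $g(x)=1-x$ and $J=L$. The only saddle point is $(1,2)$, and the initial states $(e^*,1,\theta)$ with $0<\theta<1$ all lie in $\mathcal U_2$. If the solutions are uniformly bounded from $\mathcal U_2$, then $|g(x)|\le C$ along them, and (3c) gives
$$\lambda(t_0+t_f)\le\theta\exp(Ct_f).$$
For any $t_f$, this is less than $1$ when $\theta$ is small, so $z(t_0+t_f)\notin\mathcal U_1$. Thus Definitions 2 and 3 cannot both hold with $K=\mathcal U_2$.

The averaged system has the same multiplier equation, so the same objection applies to Theorem 1 of Dürr et al. [2013a]. The next result shows that this is the only obstruction.

**Proposition 1.** Under the hypotheses of Theorem 1 or Theorem 2, Definitions 2 and 3 both hold for a bounded set $K\subseteq\mathcal I$ if and only if $K$ is admissible. In particular, $\mathcal S$ is semi-globally practically uniformly asymptotically stable with respect to $\mathcal I$, in the literal sense of Section 2.2, if and only if $0\in\Lambda$.

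**Proof.** Sufficiency is (ii). For necessity, choose $\epsilon$ with $H\le1$ on $\mathcal U_\epsilon$. Take the corresponding $t_f$, and fix $\omega$ large enough for both definitions. By boundedness, there is a $C$ with $|(\lambda-\mu)^\top g(x)|\le C$ for all $\mu\in\Lambda$ along all solutions from $K$. Integrate the first equality in (6), taking for $\mu$ a minimizer at time $t_0+t_f$. This gives $H(t_0)\le1+Ct_f$, so $K$ is admissible.

If $0\in\Lambda$, then $H(\lambda)\le d(0,\lambda)=\sum_i\lambda_i$, and every $\mathcal U_\delta$ is admissible. If $0\notin\Lambda$, then $\sigma=\min_{\mu\in\Lambda}\sum_i\mu_i>0$, and
$$H(\theta,\dots,\theta)\ge\sigma\log(1/\theta)-\text{const},\qquad 0<\theta<1.$$
So $\mathcal U_\delta$ is not admissible for large $\delta$. □

By (5), $0\in\Lambda$ means that $x^*$ also minimizes $f$ without constraints.

## 5. SUMMARY AND OUTLOOK

For strictly convex programs with a non-empty compact saddle set, and for linear programs with a unique saddle point, the single estimate (8) yields practical uniform stability of saddle point seeking. It also yields boundedness and attractivity from every admissible set, and these two properties hold together from no other bounded set.

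The constants $\eta$ and $\gamma$ come from compactness. Under strong convexity and a constraint qualification, it may be possible to make them explicit and so obtain a usable frequency threshold.

## Appendix A. PROOF OF LEMMA 1

All $O(\cdot)$ terms are uniform on $[s,t]$. Their constants depend only on $\Omega$, $\phi$, $J$, $g$ and the parameters $a_k,h_k,\alpha_k,c_k$. By (3), we have $\dot z=O(\omega^{1/2})$ and $\dot y_k=\nabla J^\top\dot x+O(1)$.

First put

$$p_k=x_k-\omega_k^{-1/2}\big(c_ky_k\sin\omega_kt-\alpha_k\cos\omega_kt\big).$$

Differentiation cancels (3b) and leaves

$$\begin{aligned}\dot p_k&=-c_k\omega_k^{-1/2}\,\dot y_k\sin\omega_kt\\&=-c_k\sum_l\sqrt{a_l/a_k}\;\partial_lJ\,\big(c_ly_l\cos\omega_lt+\alpha_l\sin\omega_lt\big)\sin\omega_kt+O(\omega^{-1/2}).\end{aligned}$$

Expand the products into sinusoids. Since the $a_l$ are positive and distinct, only $\sin^2\omega_kt$ has a constant term, namely $1/2$. Hence

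$$\dot p_k=-\frac{\alpha_kc_k}{2}\,\partial_kJ+\sum_jb_{kj}(z)\cos(\nu_{kj}\omega t+\theta_{kj})+O(\omega^{-1/2}).$$

Here the sum is finite, and the functions $b_{kj}\in C^1$ and the constants $\nu_{kj}\ne0$ and $\theta_{kj}$ do not depend on $\omega$. Next put

$$\xi_k=p_k-\sum_j\frac{b_{kj}(z)}{\nu_{kj}\,\omega}\sin(\nu_{kj}\omega t+\theta_{kj}).$$

Because $\frac{d}{dt}b_{kj}(z)=O(\omega^{1/2})$, we get

$$\xi=x+O(\omega^{-1/2}),\qquad\dot\xi=-\Gamma\nabla J(x,\lambda)+O(\omega^{-1/2}).$$

The function $\phi$ and its first derivatives are Lipschitz on bounded sets. Therefore

$$\phi(\xi,\lambda)=\phi(x,\lambda)+O(\omega^{-1/2}),\qquad\frac{d}{dt}\phi(\xi,\lambda)=\mathcal D\phi(x,\lambda)+O(\omega^{-1/2}).$$

Integrate the second relation over $[s,t]$ and use the first at both endpoints. □
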